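\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cube}{\{0,1\}^n}
\newcommand{\risk}{\mathsf{R}}
\newcommand{\LEQ}{\mathsf{LEQ}}
\newcommand{\LMQ}{\mathsf{LMQ}}
\newcommand{\Rank}{\mathsf{RANK}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Wc}{\overline{W}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{When do Local Queries Make Robust Learning Efficient?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
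Gourdeau et al.\ (2022) showed that local equivalence queries make distribution-free robust learning possible, for the exact-in-the-ball risk, once the query radius $\lambda$ reaches the adversary's budget $\rho$. Their general learner is computationally inefficient, and their efficient learners concern classes that already have efficient online algorithms.
We prove that decision trees with $s$ leaves are robustly learnable in \emph{polynomial time}, under every distribution and for every budget $\rho$, with membership and equivalence queries of radius $\lambda=\rho+O(\log s)$. The same holds for sparse polynomials, for DNF formulas with $\log s$ terms, and for all Boolean functions of tensor rank $s$ over a fixed finite field. The number of random examples is $\tilde O(s/\epsilon)$, independently of the dimension and of $\rho$. The case $\rho=0$ shows that the classical query learning theorems for these classes remain true when every query is confined to logarithmic distance from the data.
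We then show, assuming subexponentially secure local pseudorandom generators, that the additive logarithm is necessary for sparse polynomials and that membership queries cannot be dropped. Under the same assumption no such theorem holds for automata or monotone DNF, although both are exactly learnable with unrestricted queries.
\end{abstract}

\section{Introduction}

In an evasion attack, an adversary modifies a test point in order to have it misclassified. Under the \emph{exact-in-the-ball} notion of robustness \citep{diochnos,hardness}, a hypothesis withstands the attack only if it equals the target at every point the adversary can reach. Random examples may say nothing about these points, and distribution-free robust learning from examples alone is essentially impossible \citep{hardness}.

\citet{local} removed this obstacle by letting the learner ask questions near its sample. A local equivalence query ($\LEQ$) asks for a point close to an example at which the hypothesis is wrong, and so models a step of adversarial training. A local membership query ($\LMQ$) asks for the label of a point close to an example. They proved that equivalence queries of radius $\lambda<\rho$ do not suffice against a budget of $\rho$, while $\lambda=\rho$ suffices for every finite class if running time is ignored.

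Much less is known when running time counts. The efficient algorithms of \citet{local} are for conjunctions and halfspaces, which are easy to learn without any query. Yet the main successes of query learning concern classes that appear to be \emph{hard} to learn from examples: automata, monotone DNF, decision trees and sparse polynomials. The algorithms for these classes query points far from the data. We ask which of these classes remain efficiently learnable, and robustly so, when all queries must be local.

\subsection{Our Contributions}

All our results are distribution-free and concern the Boolean hypercube with the Hamming distance.

\paragraph{Robust Learning in Polynomial Time.}
Our main result is Theorem~\ref{thm:main}. For every budget $\rho$, decision trees with $s$ leaves and any depth are $\rho$-robustly learnable in polynomial time with $\LMQ$ and $\LEQ$ oracles of radius
\[
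\lambda=\rho+4\lceil\log s\rceil+17 ,
\]
from $O(\frac{s}{\epsilon}\log\frac{s}{\delta})$ examples. The polynomial does not depend on $\rho$. With radius $\rho+O(\log s)$, the theorem covers all Boolean functions of tensor rank $s$ over a fixed finite field. The case $\rho=n$ is exact learning with unrestricted queries. To our knowledge the result is new even for $\rho=0$, which is ordinary PAC learning.

\paragraph{From Local to Global Information.}
Known algorithms can learn the target on one ball. The difficulty is to predict on a fresh ball, which may be far from all earlier ones. We show that a ball of radius $O(\log s)$ determines the target on a random subcube of dimension about $n/2$ through its centre, and that this restriction can be computed efficiently. Two complementary subcubes form a row and a column of a matrix of rank $s$, which is what one step of Gaussian elimination needs. A vote over many such matrices gives an online learner that makes at most $4s$ mistakes and inspects only a logarithmic ball around each (Theorem~\ref{thm:online}).

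\paragraph{The Radius Needed for Efficiency.}
Assuming subexponentially secure local pseudorandom generators, polynomials with $n$ monomials are not efficiently robustly learnable with radius $\rho+o(\log n)$, for any $\rho=n^{o(1)}$ (Theorem~\ref{thm:slack}). For this class and these budgets, robust learning therefore becomes possible at radius $\rho$ and becomes efficient at radius $\rho+\Theta(\log n)$. For decision trees we prove a similar bound for a restricted type of learner (Proposition~\ref{prop:trees}).

\paragraph{Other Oracles and Other Classes.}
Under the same assumption, the $\LEQ$ oracle alone is not enough (Theorem~\ref{thm:leq}). Automata and monotone DNF remain hard with both oracles at any radius $n^{o(1)}$, even without an adversary (Theorem~\ref{thm:dfa}). Thus our main result cannot be derived from exact learnability alone.

\subsection{Related Work}

\paragraph{Learning with Unrestricted Queries.}
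Membership and equivalence queries give polynomial-time algorithms for automata \citep{angluin87}, monotone DNF \citep{angluin88}, decision trees \citep{bshouty}, DNF with logarithmically many terms \citep{blumrudich} and sparse polynomials \citep{schapire}. \citet{beimel} unified many such results through multiplicity automata, and we use their algorithm inside a single ball. Without queries, decision trees are learnable in time $n^{O(\log s)}$ \citep{eh}, and polynomial time is ruled out by subexponential hardness of learning with errors \citep{vardi}.

\paragraph{Learning with Local Queries.}
\citet{afk} introduced local membership queries. With logarithmic radius they learn decision trees under product distributions and sparse real polynomials under log-Lipschitz distributions. They point out that the distribution-free algorithms rely on non-local queries. \citet{bds} proved that, in the distribution-free setting, membership queries of radius $n^{0.99}$ do not help for automata or DNF, and those of constant radius do not help for decision trees or sparse polynomials. Our lower bounds adapt their repetition encodings, together with an encoding of \citet{dv}.

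\paragraph{Robust Learning with Oracles.}
The $\LEQ$ oracle is due to \citet{local}; see also \citet{thesis}. Its analogue for the constant-in-the-ball risk was studied by \citet{mhs}. Both papers turn online learners into robust learners, as does the last step of our proof. Decision trees are decision lists of terms of width $\log s$ \citep{blum}, so this route already gives a robust learner with running time $n^{O(\log s)}$. The recent bounds of \citet{montasser} and \citet{hanneke} concern the sample complexity of the constant-in-the-ball risk and do not give efficient algorithms for our classes.

\paragraph{Polynomial Identity Testing.}
Sparse polynomials over $\F_2$ can be tested for zero on a ball of logarithmic radius \citep{roth}. Lemma~\ref{lem:near} is a statement of this kind. It is related to the arguments of \citet{sv} and to the rank concentration of \citet{ass}, and it uses the random evaluation idea of \citet{gk}. Such results need a well-chosen base point, whereas our base points are chosen by the distribution and the adversary. Passing to a random subcube is what makes an arbitrary base point usable.

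\section{Problem Set-Up}

Logarithms are in base 2, and $B_r(x)$ is the Hamming ball of radius $r$ around $x\in\cube$. The robust risk of a hypothesis $h$ for a target $c$ and a distribution $D$ is
\[
\risk^D_\rho(h,c)=\Pr_{x\sim D}\big(\exists z\in B_\rho(x):\ h(z)\ne c(z)\big).
\]
The learner draws examples $(x,c(x))$ with $x\sim D$. At any example $x$ it has drawn, it may use two oracles. The $\lambda$-$\LMQ$ oracle takes $z\in B_\lambda(x)$ and returns $c(z)$. The $\lambda$-$\LEQ$ oracle takes a Boolean circuit $h$. It returns an arbitrary $z\in B_\lambda(x)$ with $h(z)\ne c(z)$, or reports that there is none.

\begin{definition}[Efficient Robust Learning with Radius $\lambda$]
A class of concepts of size $s$ on $\cube$ is \emph{efficiently $\rho$-robustly learnable with radius $\lambda$} if there is an algorithm with the following guarantee. For every target $c$ in the class, every $D$, all $\epsilon,\delta\in(0,1)$ and every valid behaviour of the $\lambda$-$\LMQ$ and $\lambda$-$\LEQ$ oracles, it runs in time $\poly(n,s,1/\epsilon,1/\delta)$ and, with probability at least $1-\delta$, outputs a circuit $h$ with $\risk^D_\rho(h,c)\le\epsilon$.
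\end{definition}

Budgets and radii are non-negative integers known to the learner. When given as functions of $n$, they are assumed to be computable in time $\poly(n)$.

Fix a finite field $\F$ with $q$ elements, and view $\{0,1\}$ as a subset of $\F$. A \emph{product function} has the form $y\mapsto\prod_i\ell_i(y_i)$ with $\ell_i:\{0,1\}\to\F$. Every term (conjunction of literals) is a product function.

\begin{definition}[Tensor Rank]
$\Rank_s$ is the class of Boolean functions on $\cube$ that are sums of at most $s$ product functions over $\F$.
\end{definition}

The class $\Rank_s$ contains the following Boolean functions.
\begin{enumerate}
\item Decision trees with $s$ leaves and disjoint DNF formulas with $s$ terms, since they are sums of at most $s$ terms.
\item Polynomials over $\F$ with $s$ monomials.
\item All functions of at most $\log s$ terms, by multilinear expansion of the outer function.
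\item For $q=3$, functions with $s$ non-zero Fourier coefficients. These coefficients are dyadic rationals, so the Fourier expansion can be reduced modulo 3.
\end{enumerate}

An \emph{automaton of width $w$} represents a function $G(y)=\alpha M_1(y_1)\cdots M_n(y_n)\beta$, where the $M_i(b)$ are matrices over $\F$ with at most $w$ rows and columns, $\alpha$ is a row vector and $\beta$ is a column vector. Widths add under sums and multiply under products, and fixing or negating variables does not increase them. A concept in $\Rank_s$ has width at most $s$, and the indicator of a ball has width at most $n+1$. Appendix~\ref{app} collects the algorithmic facts we need.

Our upper bounds are unconditional. The lower bounds concern the generator of \citet{goldreich}, and use the subexponential form of the assumption made by \citet{dv}.

\begin{assumption}\label{as:prg}
For every positive integer $a$ there are an integer $k$, a predicate $P:\{0,1\}^k\to\{0,1\}$ and $\gamma>0$ as follows. Draw $\nu^a$ independent uniform $k$-tuples $I$ of distinct elements of $[\nu]$. No randomized algorithm running in time $2^{\nu^\gamma}$ distinguishes the following cases with advantage $1/3$ for all large $\nu$:
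\begin{enumerate}
\item (pseudorandom) each $I$ is labelled $P(\omega_{I_1},\dots,\omega_{I_k})$, for one uniform seed $\omega\in\{0,1\}^\nu$;
\item (random) the labels are independent uniform bits.
\end{enumerate}
\end{assumption}

Following \citet{dv}, let $\enc(I)\in\{0,1\}^{k\nu}$ consist of $k$ blocks, where block $j$ has a single zero, in position $I_j$. Put
\begin{equation}\label{eq:cw}
m_j(u)=\prod_{i:\,\omega_i=0}u_{j,i},\qquad c_\omega=P(m_1,\dots,m_k).
\end{equation}
Then $m_j(\enc(I))=\omega_{I_j}$, so $c_\omega(\enc(I))$ is the pseudorandom label of $I$.

\section{Efficient Distribution-Free Robust Learning with Local Queries}

We first show that the radius $\lambda=\rho$ is too small for efficient learning (Section~\ref{sec:slack}). The rest of the section proves that a further $O(\log s)$ is enough. Section~\ref{sec:ball} learns the target on one ball, and Section~\ref{sec:cube} extends this knowledge to large subcubes. Section~\ref{sec:online} combines subcubes into an online learner, which Section~\ref{sec:main} turns into a robust learner.

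\subsection{Hardness of Robust Learning When $\lambda=\rho+o(\log n)$}\label{sec:slack}

The idea is to place a hard problem at distance exactly $\rho$ from the data. The adversary can reach it, but the learner arrives there with only $\lambda-\rho$ bit flips left.

\begin{theorem}\label{thm:slack}
Let $\rho(n)=n^{o(1)}$ and $\kappa(n)=o(\log n)$. Under Assumption~\ref{as:prg}, Boolean polynomials over $\F$ with at most $n$ monomials are not efficiently $\rho$-robustly learnable with radius $\rho+\kappa$.
\end{theorem}

\begin{proof}
For a Boolean function $c$, define
\[
c^*(v,u_1,\dots,u_{2\kappa+1})=v_1\cdots v_\rho\cdot\mathrm{Maj}\big(c(u_1),\dots,c(u_{2\kappa+1})\big),
\]
and let $\phi(u)=(0^\rho,u,\dots,u)$ and $\psi(u)=(1^\rho,u,\dots,u)$. We pad with irrelevant variables to reach dimension $n$. A point of $B_{\rho+\kappa}(\phi(u))$ with $v=1^\rho$ differs from $\phi(u)$ in at most $\kappa$ copies of $u$. Hence, if $v$ denotes the first $\rho$ bits of $y$,
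\begin{equation}\label{eq:sim}
c^*(y)=v_1\cdots v_\rho\cdot c(u)\qquad\text{for all }y\in B_{\rho+\kappa}(\phi(u)).
\end{equation}
Also $\psi(u)\in B_\rho(\phi(u))$ and $c^*(\psi(u))=c(u)$. So if $h(\psi(u))\ne c(u)$, then $h$ has a robust error at $\phi(u)$.

Suppose there is a learner, running in time $n^a$ when $\epsilon=\delta=1/20$. Take $k$ and $P$ from Assumption~\ref{as:prg} for the exponent $2a+1$. Let $n=\nu^2$ and $c=c_\omega$. For large $\nu$, the function $c^*$ needs only $\rho+(2\kappa+1)k\nu\le n$ variables. It is a monomial times a function of $k(2\kappa+1)$ monomials, so it has at most $2^{k(2\kappa+1)}\le n$ monomials.

Our distinguisher turns each labelled tuple $(I,b)$ into the example $\phi(\enc(I))$. It labels this example and answers all queries at it by \eqref{eq:sim}, with $b$ in place of $c(u)$. Equivalence queries are answered by searching the ball. It rejects if the learner does not output a circuit $h$ within $n^a$ steps. Otherwise it takes an unused pair $(I,b)$ and accepts exactly when $h(\psi(\enc(I)))=b$.

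The running time is $(n+1)^{\rho+\kappa}\poly(n)=2^{\nu^{o(1)}}$. In the pseudorandom case the simulation is exact, and the acceptance probability is at least $(19/20)^2>0.9$. In the random case it is at most $1/2$. This contradicts the assumption.
\end{proof}

This argument does not directly apply to decision trees, because searching a ball can cost more than learning a small tree outright. It does apply if the queries can be answered efficiently. Recall that a $k$-junta is a function of at most $k$ of its variables.

\begin{proposition}\label{prop:trees}
Let $\rho(n)\le n/2$ and $\kappa(n)=o(\log n)$. Suppose decision trees with $n$ leaves are efficiently $\rho$-robustly learnable with radius $\rho+\kappa$ by a learner whose equivalence queries are given as automata. Then there is a constant $b$ such that, for every $k$, $k$-juntas on $\nu$ variables are PAC learnable without queries in time $O_k((\nu/\epsilon\delta)^b)$.
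\end{proposition}

\begin{proof}
Apply the construction above to a $k$-junta $c$, with $n=\nu^2$. For large $\nu$, the function $c^*$ has a decision tree with at most $\rho+2^{k(2\kappa+1)}\le n$ leaves. Answer queries by \eqref{eq:sim}. An equivalence query $h$ asks for a non-zero value of $h-v_1\cdots v_\rho\,c(u)$ times the indicator of a ball, which Lemma~\ref{lem:span} finds in polynomial time if there is one. When the learner outputs $h$, return $h\circ\psi$. Its error is at most the robust risk of $h$.
\end{proof}

\subsection{Learning the Target on One Ball}\label{sec:ball}

\begin{lemma}\label{lem:ball}
Let $c\in\Rank_s$ and let $x$ be an example. With the $\lambda$-$\LMQ$ and $\lambda$-$\LEQ$ oracles at $x$, one can compute in time $\poly(n,s)$ an automaton $G$ that equals $c$ on $B_\lambda(x)$ and vanishes elsewhere.
\end{lemma}

\begin{proof}
Let $\chi$ be the indicator of $B_\lambda(x)$. The function $c\chi$ has width at most $s(n+1)$, and we learn it by Theorem~\ref{thm:beimel}. A membership query is passed to the oracle if it lies in the ball, and is answered with $0$ otherwise.

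Given an equivalence query $h$, first use Lemma~\ref{lem:span} to test whether $h(1-h)$ and $h(1-\chi)$ are identically zero. A point where either is non-zero is a counterexample. If both vanish, then $h$ is Boolean and correct outside the ball, and the $\LEQ$ oracle answers the query.
\end{proof}

\subsection{From Balls to Subcubes}\label{sec:cube}

A small ball around $z$ does not determine $c$, since it misses any term that $z$ violates in many places. However, such a term is also unlikely to meet a random subcube through $z$. We make this precise using the following notion.

\begin{definition}[Anchored Functions]
A function $g:\{0,1\}^m\to\F$ is \emph{$t$-anchored at $z$} if it is a linear combination of at most $t$ product functions, each of which is non-zero at $z$.
\end{definition}

For the rest of the section, set
\begin{equation}\label{eq:param}
t=2^{2\lceil\log s\rceil+8},\qquad d=\left\lfloor\frac{\log t}{\log\frac{q}{q-1}}\right\rfloor,\qquad\kappa=2d+1 .
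\end{equation}
Thus $t\ge256s^2$ and $\kappa=O(q\log 2s)$. For $q=2$ we have $\kappa=4\lceil\log s\rceil+17$.

\begin{lemma}\label{lem:near}
If $g$ is $t$-anchored at $z$ and vanishes on $B_d(z)$, then $g=0$.
\end{lemma}

\begin{proof}
After negating variables, assume $z=0$. Suppose $g\ne0$, and let $A$ be the support of a point of least weight at which $g$ is non-zero. Then $|A|>d$. Set the variables outside $A$ to zero. By minimality, $g$ is now non-zero only at the all-ones point. Each factor of an anchored product is a non-zero multiple of $1+by_i$ for some $b\in\F$. We therefore have
\[
\gamma\prod_{i\in A}y_i=\sum_{j=1}^t\gamma_j\prod_{i\in A}(1+b_{ji}y_i)
\]
on $\{0,1\}^A$, with $\gamma\neq 0$. Both sides are multilinear, so this is an identity of polynomials. Substituting $y_i=1/\xi_i$ and multiplying by $\prod_i\xi_i$ gives the polynomial identity
\[
\gamma=\sum_{j=1}^t\gamma_j\prod_{i\in A}(\xi_i+b_{ji}).
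\]
Hence at every $\xi\in\F^A$ at least one of the $t$ products is non-zero. At a uniform $\xi$, each is non-zero with probability $(1-1/q)^{|A|}$. So $t(1-1/q)^{|A|}\ge1$, which gives $|A|\le d$, a contradiction.
\end{proof}

The next lemma recovers an anchored function from a ball. The ball has superpolynomially many points, so it matters that its values are given by an automaton.

\begin{lemma}\label{lem:extend}
There is a deterministic polynomial-time algorithm that takes $d$, a point $z\in\{0,1\}^m$ and an automaton $G$ of width $w$, and outputs an automaton of width at most $w$. If $G$ agrees on $B_\kappa(z)$ with a function $g$ that is $t$-anchored at $z$, then the output equals $g$ everywhere.
\end{lemma}

\begin{proof}
Assume $z=0$, and call a string \emph{light} if its weight is at most $d$. For $1\le i\le m$, consider the matrix $(g(uv))_{u,v}$ whose rows are prefixes $u\in\{0,1\}^i$ and whose columns are suffixes $v\in\{0,1\}^{m-i}$. Any linear combination of its rows is $t$-anchored at $0$ as a function of $v$, and likewise for its columns. Lemma~\ref{lem:near} gives two facts.
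\begin{enumerate}
\item[(a)] A linear relation among rows that holds on the light suffixes holds on all suffixes.
\item[(b)] A linear relation among columns that holds on the light prefixes holds on all prefixes. Equivalently, the rows of the light prefixes span all rows.
\end{enumerate}
Using Lemma~\ref{lem:span}, compute a set $R_i$ of at most $w$ light prefixes whose forward vectors in $G$ span those of all light prefixes. Compute a corresponding set $C_i$ of light suffixes. Let $R_0$ consist of the empty string. For each $u\in R_{i-1}$ and $b\in\{0,1\}$, solve the linear system
\begin{equation}\label{eq:trans}
G(ubv)=\sum_{u'\in R_i}N_i(b)_{u,u'}\,G(u'v)\qquad\text{for all }v\in C_i .
\end{equation}
Output the automaton $y\mapsto N_1(y_1)\cdots N_m(y_m)\,(G(u))_{u\in R_m}$. If some system has no solution, output zero.

Suppose now that $G=g$ on $B_{2d+1}(0)$. For light $u$ and $v$, the string $ubv$ lies in this ball. By (b), the row of $ub$ is a combination of light rows. On light suffixes, each light row is in turn a combination of the rows of $R_i$. So \eqref{eq:trans} has a solution.

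By the choice of $C_i$, any solution satisfies \eqref{eq:trans} for all light $v$. For these $v$ we may replace $G$ by $g$, and then (a) shows that
\[
g(ubv)=\sum_{u'\in R_i}N_i(b)_{u,u'}\,g(u'v)\qquad\text{for every suffix }v.
\]
Applying this for $i=1,\dots,m$ gives $g(y)=N_1(y_1)\cdots N_m(y_m)(g(u))_{u\in R_m}$. The strings in $R_m$ are light, so this is the output.
\end{proof}

For $W\subseteq[n]$ with complement $\Wc$, the \emph{slice} $c_{z,W}:\{0,1\}^W\to\F$ is obtained from $c$ by fixing the variables of $\Wc$ according to $z$. We call $W$ \emph{good for $z$} if $c_{z,W}$ is $t$-anchored at $z_W$ and $c_{z,\Wc}$ is $t$-anchored at $z_{\Wc}$.

\begin{lemma}\label{lem:cuts}
A multiset $\W$ of subsets of $[n]$ can be computed in time $\poly(n,s)$ such that, for every $c\in\Rank_s$ and every $z\in\cube$, at most a $1/(32s)$ fraction of $\W$ is not good for $z$.
\end{lemma}

\begin{proof}
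Take $\W$ from Theorem~\ref{thm:nn} with $\eta=1/t$. Write $c=\sum_{j=1}^s\prod_i\ell_{ji}(y_i)$, and let $V_j=\{i:\ell_{ji}(z_i)=0\}$.

The $j$th product vanishes on the slice $c_{z,W}$ unless $V_j\subseteq W$. If $V_j\subseteq W$, write $\ell_{ji}=(\ell_{ji}+1)-1$ for each $i\in V_j$. Both $\ell_{ji}+1$ and $1$ are non-zero at $z_i$, so expanding gives $2^{|V_j|}$ products that are non-zero at $z_W$. The same holds for $\Wc$. Thus $W$ is good for $z$ whenever
\begin{equation}\label{eq:cost}
\sum_{j=1}^s2^{|V_j|}\Big(\mathbf 1[V_j\subseteq W]+\mathbf 1[V_j\subseteq\Wc]\Big)\le t .
\end{equation}

Choose $W$ uniformly from $\W$. Each indicator in \eqref{eq:cost} has mean at most $2^{-|V_j|}+1/t$. A summand with $2^{|V_j|}>t$ is therefore non-zero with probability at most $4/t$. A summand with $2^{|V_j|}\le t$ has mean at most $4$, so by Markov's inequality the total of these summands exceeds $t$ with probability at most $4s/t$. Hence \eqref{eq:cost} fails with probability at most $8s/t\le1/(32s)$.
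\end{proof}

\subsection{A Mistake Bound Using Local Information}\label{sec:online}

Consider online learning with the following extra feedback. Whenever the learner misclassifies a point $z$, it receives an automaton of width at most $w$ that agrees with the target on $B_\kappa(z)$. The points may be chosen by an adversary who knows the state of the learner.

\begin{theorem}\label{thm:online}
With this feedback, a deterministic algorithm learns $\Rank_s$ with at most $4s$ mistakes. It changes its hypothesis only after a mistake, and each prediction and update takes time $\poly(n,s,w)$.
\end{theorem}

\begin{proof}
For each $W\in\W$ we maintain an \emph{expert} $h_W:\cube\to\F$, initially zero. The learner predicts $1$ if more than half of the experts output $1$, and predicts $0$ otherwise. So whenever it errs, at least half of the experts are wrong.

After a mistake at $z$, we update every expert with $h_W(z)\ne c(z)$. Restrict the given automaton to the two subcubes through $z$ with free variables $W$ and $\Wc$, and apply Lemma~\ref{lem:extend} to each. Call the results $S$ and $S'$. If $W$ is good for $z$, then $S=c_{z,W}$ and $S'=c_{z,\Wc}$. Add to $h_W$ the function
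\begin{equation}\label{eq:update}
y\mapsto\frac{\big(S(y_W)-h_W(y_W,z_{\Wc})\big)\,\big(S'(y_{\Wc})-h_W(z_W,y_{\Wc})\big)}{c(z)-h_W(z)} .
\end{equation}

View $g=c-h_W$ as a matrix with rows indexed by $y_W$ and columns by $y_{\Wc}$. A product function has rank at most one, so initially $g$ has rank at most $s$. If $W$ is good for $z$, the update replaces $g$ by
\[
g'(y)=g(y)-\frac{g(y_W,z_{\Wc})\,g(z_W,y_{\Wc})}{g(z)} .
\]
This is the usual pivoting step of Gaussian elimination. The rows of $g'$ lie in the row space of $g$, and they all vanish in column $z_{\Wc}$, whereas row $z_W$ of $g$ does not. So the rank strictly decreases.

Suppose the learner makes $M=4s+1$ mistakes. Call an expert \emph{sound} if its set $W$ is good for all of these $M$ points. The learner does not need to know which experts are sound. By Lemma~\ref{lem:cuts}, the fraction of unsound experts is at most $M/(32s)<1/4$. At each of the $M$ mistakes, at least $|\W|/4$ sound experts are therefore wrong. A sound expert is wrong at no more than $s$ of them, because its rank decreases each time. Hence $M|\W|/4\le s|\W|$, which is false.

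It remains to bound the running time. Store each expert as $\sum_r a_r(y_W)b_r(y_{\Wc})$, with one summand per update. By \eqref{eq:update}, each $a_r$ and each $b_r$ is a linear combination of the automata computed for that expert so far. There are at most $8s$ of these, each of width at most $w$, and we store only the automata and the coefficients.
\end{proof}

\subsection{Decision Trees and Other Low-Rank Concepts}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\kappa=O(q\log 2s)$ be as in \eqref{eq:param}. For every budget $\rho$, the class $\Rank_s$ is efficiently $\rho$-robustly learnable with radius $\lambda=\rho+\kappa$. The learner uses at most
\[
(4s+1)\left\lceil\frac1\epsilon\ln\frac{4s+1}{\delta}\right\rceil
\]
examples and runs in time $\poly(n,s,1/\epsilon,\log(1/\delta))$, for a polynomial independent of $\rho$.
\end{theorem}

\begin{proof}
Run the learner of Theorem~\ref{thm:online}, and let $H$ be its current hypothesis. To \emph{test} $H$, draw a fresh example $x$ and compute the automaton $G$ of Lemma~\ref{lem:ball}. Then make the equivalence query
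\[
h(y)=\begin{cases}H(y)&\text{if }y\in B_\rho(x),\\ G(y)&\text{otherwise.}\end{cases}
\]
Since $G=c$ on $B_\lambda(x)$, the oracle reports agreement exactly when $H=c$ on $B_\rho(x)$. In that case $H$ passes the test. Otherwise the oracle returns a point $z\in B_\rho(x)$ that $H$ misclassifies. Then $B_\kappa(z)\subseteq B_\lambda(x)$, so $G$ is valid feedback for this mistake, and we update $H$.

Output the first hypothesis that passes $m=\lceil\epsilon^{-1}\ln((4s+1)/\delta)\rceil$ consecutive tests. There are at most $4s+1$ hypotheses, which gives the bounds on the examples and the running time. Each hypothesis is fixed before its test examples are drawn. If its robust risk exceeds $\epsilon$, it passes all $m$ tests with probability at most $(1-\epsilon)^m\le\delta/(4s+1)$. A union bound finishes the proof.
\end{proof}

Taking $q=2$ gives the following.

\begin{corollary}
For every $\rho$, the following classes are efficiently $\rho$-robustly learnable with radius $\rho+4\lceil\log s\rceil+17$: decision trees with $s$ leaves, disjoint DNF formulas with $s$ terms, polynomials over $\F_2$ with $s$ monomials, and DNF formulas with at most $\log s$ terms.
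\end{corollary}

\begin{remark}\label{rem:honest}
An $\LEQ$ oracle that accepts arbitrary circuits may have to solve hard search problems. For bounded $\rho$, and in particular for PAC learning, we make no use of this power. The test can then compare $H$ with $G$ at every point of $B_\rho(x)$. The only equivalence queries left are the automata of Lemma~\ref{lem:ball}, which a teacher holding the target can answer in polynomial time. The learner is then of the type covered by Proposition~\ref{prop:trees}.
\end{remark}

\section{Lower Bounds for a Single Oracle and for Other Classes}

Theorem~\ref{thm:main} uses both oracles. Membership queries alone do not suffice: at any radius, conjunctions need $2^{\Omega(\rho)}$ examples and queries in total when $\rho\le n/4$ \citep{local}. Equivalence queries alone suffice information-theoretically, but not computationally. The proof uses the simulation of equivalence queries by examples due to \citet{angluin88}.

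\begin{theorem}\label{thm:leq}
Let $\rho(n)\to\infty$ and $\lambda\ge\rho$. Under Assumption~\ref{as:prg}, Boolean polynomials over $\F$ with at most $n$ monomials are not efficiently $\rho$-robustly learnable from examples and the $\lambda$-$\LEQ$ oracle alone.
\end{theorem}

\begin{proof}
Suppose a learner runs in time $n^a$ when $\epsilon=\delta=1/20$. Take $k$ and $P$ for the exponent $2a+2$. Let $n=\nu^2$, and pad the strings $\enc(I)$ with ones. The target is $c_\omega$, which has at most $2^k\le n$ monomials for large $\nu$. Let $D$ be concentrated on $1^n$, whose label $P(1,\dots,1)$ is known. For large $\nu$, every $\enc(I)$ lies in $B_\rho(1^n)$.

The distinguisher runs the learner for at most $n^a$ steps. It checks each queried hypothesis, and also the output, on a fresh batch of $\nu$ labelled tuples. It accepts as soon as a hypothesis agrees with a whole batch. Until then, it answers each query with a point of disagreement.

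In the pseudorandom case these answers are valid, and an output of robust risk less than $1$ is correct on all of $B_\rho(1^n)$. So the acceptance probability is at least $19/20$. In the random case it is at most $(n^a+1)2^{-\nu}$.
\end{proof}

Finally, we show that exact learnability with unrestricted queries does not imply learnability with local ones.

\begin{theorem}\label{thm:dfa}
Let $\lambda(n)=n^{o(1)}$. Under Assumption~\ref{as:prg}, neither monotone DNF formulas with $n$ terms nor deterministic finite automata with $n^2$ states are efficiently learnable with radius $\lambda$, even for $\rho=0$.
\end{theorem}

\begin{proof}
Given a learner, choose $a,k,P$ and $n=\nu^2$ as in the proof of Theorem~\ref{thm:slack}. At $\enc(I)$, the monomial $m_j$ of \eqref{eq:cw} equals $\omega_{I_j}$, and the monomial $\prod_{i:\,\omega_i=1}u_{j,i}$ equals $1-\omega_{I_j}$. Substituting these in a DNF for $P$ gives a monotone DNF $F$ with at most $2^k$ terms that equals $c_\omega$ on all encodings.

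Let $c^*$ be the disjunction of $\lambda+1$ copies of $F$ on disjoint variables, with each variable of each copy replaced by a conjunction of $\lambda+1$ new variables. Let $\phi(u)$ give every new variable the value in $u$ of the variable it replaces. If $F(u)=0$, every term of $c^*$ has at least $\lambda+1$ false variables at $\phi(u)$. If $F(u)=1$, any $\lambda$ bit flips leave some copy untouched. So $c^*$ has the constant value $F(u)$ on $B_\lambda(\phi(u))$.

For large $\nu$, the formula $c^*$ has $(\lambda+1)^2k\nu\le n$ variables and at most $(\lambda+1)2^k\le n$ terms. It is also computed by a deterministic automaton with $O_k(n)\le n^2$ states. This automaton reads the copies in turn. It remembers its position, which terms of the current copy have been falsified, and whether an earlier copy was true. The distinguisher from the proof of Theorem~\ref{thm:slack} now applies, with $\rho=0$ and $\psi=\phi$, and runs in time $(n+1)^\lambda\poly(n)=2^{\nu^{o(1)}}$.
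\end{proof}

\section{Conclusion}

A learner whose queries reach logarithmically further than the adversary can robustly learn decision trees, and all concepts of small tensor rank, in polynomial time under every distribution. Subject to Assumption~\ref{as:prg}, this margin is optimal for low-rank concepts when $\rho=n^{o(1)}$, and it does not suffice for automata or monotone DNF. We leave the following questions open.
\begin{enumerate}
\item \citet{bshouty} learns every function that has both a small DNF and a small CNF. Does Theorem~\ref{thm:main} extend to this class?
\item Does Proposition~\ref{prop:trees} have an analogue for small budgets when equivalence queries may be arbitrary circuits? Conversely, can Remark~\ref{rem:honest} be extended to all budgets?
\item Does a logarithmic margin still suffice when a small fraction of the labels is corrupted?
\end{enumerate}

\appendix
\section{Useful Results}\label{app}

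\subsection{Automata}

For $G(y)=\alpha M_1(y_1)\cdots M_n(y_n)\beta$, the \emph{forward vector} of a prefix $u\in\{0,1\}^i$ is $\alpha M_1(u_1)\cdots M_i(u_i)$. The \emph{backward vector} of a suffix $v$ is defined symmetrically, and $G(uv)$ is the product of the two. The next lemma is the standard spanning set computation (see \citealp{tzeng}) with a weight counter added.

\begin{lemma}\label{lem:span}
Given an automaton of width $w$ and integers $i,r$, one can compute in time $\poly(n,w)$ a set of at most $w$ prefixes of length $i$ and weight at most $r$ whose forward vectors span those of all such prefixes. The same holds for suffixes. In particular, one can find a point where the automaton is non-zero, or decide that there is none.
\end{lemma}

\begin{proof}
We may assume $r\le n$. Let $R_{0,r}$ consist of the empty string for $r\ge0$, and let $R_{i,-1}$ be empty. Append $0$ to the strings of $R_{i-1,r}$ and $1$ to the strings of $R_{i-1,r-1}$. By induction and linearity, the forward vectors of the resulting strings span the required space. Let $R_{i,r}$ be a subset that gives a basis. Suffixes are symmetric. For the last claim, evaluate the automaton on $R_{n,n}$.
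\end{proof}

\begin{theorem}[\citealp{beimel}]\label{thm:beimel}
There is a deterministic algorithm that, given membership and equivalence queries to a function $g:\cube\to\F$ of width at most $w$, outputs an automaton for $g$ in time $\poly(n,w)$. All of its equivalence queries are automata.
\end{theorem}

The original statement concerns multiplicity automata on strings of all lengths. To obtain the form above, extend $g$ by zero to other lengths, which needs at most $w(n+1)$ states, and stop as soon as a hypothesis is correct on $\cube$.

\subsection{Small-Bias Spaces}

\begin{theorem}[\citealp{nn}]\label{thm:nn}
For every $\eta\in(0,1)$, one can compute in time $\poly(n,1/\eta)$ a multiset $\W$ of subsets of $[n]$ such that $\big|\mathbb E_{W\in\W}(-1)^{|A\cap W|}\big|\le\eta$ for every non-empty $A\subseteq[n]$. Consequently, for every $V\subseteq[n]$, each of the events $V\subseteq W$ and $V\subseteq\Wc$ has probability at most $2^{-|V|}+\eta$.
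\end{theorem}

The consequence follows by writing the indicator of either event as $2^{-|V|}\sum_{A\subseteq V}\pm(-1)^{|A\cap W|}$.

\end{document}
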